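# Entry Times in Left-Truncated Linear Regression: A Sharp Limit on the Gain in Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sieve estimator of Matthews and Nan for linear regression with left-truncated and right-censored data conditions on the entry times. We determine how much this can cost. Suppose that the covariates are bounded, that the error density is smooth and positive with finite Fisher information, and that both distributions are unspecified. Let the truncation probability given the covariates be at most $\delta$, and let earlier entrants be uncensored with probability at least $q$ throughout the range of entry times. Then no knowledge of the entry mechanism allows a regular estimator to improve on the conditional variance bound by more than the factor $1+\delta/\{q(1-\delta)\}$. This limit on the information is sharp, even if one knows only that entry is independent of the covariates. Under that assumption, with bounded continuous entry times and conditions on follow-up, we derive the efficiency bound. An explicit correction brings a conditionally efficient estimator arbitrarily close to it. If entry times and covariates have smooth densities, the hazard is smooth and strictly convex, and a specified coefficient is nonzero, then root-$n$ estimation is possible with no follow-up at all.

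## 1 Introduction

A cohort study of disease onset can recruit only people who are still free of the disease. Those who enter late have passed a stricter selection than those who enter early, so their covariates tend to be shifted toward protective values. Entry times can therefore say something about covariate effects before any follow-up takes place. Standard methods for left-truncated data condition on these times and give up that information.

Let $Y^*$ be a possibly transformed event time, $T$ the entry time and $C$ the censoring time. In the source population, whose probability measure we write as ${\rm pr}$, suppose that
$$
Y^*=X^\top\beta_0+e,\qquad \beta_0\in\mathbb R^d, \tag{1}
$$
where $e$ is independent of $(T,C,X)$ and has an unknown distribution. We take $C>T$, which can be arranged by conditioning the population on this event, and we allow $C=\infty$. A subject is enrolled if $Y^*>T$. We observe $n$ independent copies of $(Y,\Delta,T,X)$, where $Y=Y^*\wedge C$ and $\Delta=1(Y^*\le C)$, from the law $P$ of an enrolled subject.

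Lai and Ying [1, 2] developed rank estimators for this model and obtained its efficiency bound when the law of $(T,X)$ is unrestricted. Kim and Lai [3] gave adaptive estimators. Matthews and Nan [4], extending Ding and Nan [5], proposed a spline sieve likelihood estimator to attain that bound. Their Condition (A.5)(c) treats the law of $(T,X)$ among enrolled subjects as uninformative. In their simulations, however, the entry time is generated without reference to the covariates, and an analyst who knows this can hope to do better.

It is known that assumptions on the entry law can increase precision. Wang [6] showed this for a parametric entry law in the one-sample problem. Klaassen, Mokveld and van Es [7] and Roy, Fine and Kosorok [8] studied efficiency in accelerated failure time models under cross-sectional or length-biased sampling, where the entry law is specified. When that law is unknown but free of the covariates, pairwise likelihoods of entry times have been used by Huang and Qin [9] for additive hazards and by Wu et al. [10] for the Cox model. He and Yang [11] used independent truncation to construct weighted least squares estimators for (1). We are not aware of an efficiency bound for (1) under this assumption, or of a sharp limit on what knowledge of the entry law can add.

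We give both. The limit is expressed through the truncation constant in Condition (A.3)(b) of [4]. In its simplest form, it concerns studies in which nobody is censored before the last possible entry time. If the truncation probability given $X$ is at most $\delta$ and the error and covariate laws are unspecified, then the Lai–Ying variance can be reduced by at most the fraction $\delta$. Independence of $T$ and $X$ alone can lower the variance bound by a fraction arbitrarily close to $\delta$.

Section 2 describes a correction that exploits independence. Section 3 states the conditions and main results, Section 4 treats estimation without follow-up, and Section 5 returns to the designs in [4]. Proofs are in the Appendix.

## 2 A Weighted Table Approach

Write $f$, $S$, $\lambda$ and $\Lambda$ for the density, survival function, hazard and cumulative hazard of $e$, and let $g=\log\lambda$. Dots denote derivatives. Suppose that $T$ and $X$ are independent in the source population, with laws $F_T$ and $F_X$. Among enrolled subjects,
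$$
P(T\in dt,\,X\in dx)=\frac{S(t-x^\top\beta_0)}{{\rm pr}(Y^*>T)}\,F_T(dt)\,F_X(dx). \tag{2}
$$
Weighting by $1/S(T-X^\top\beta_0)$ restores independence. The log odds ratios of a weighted table of $T$ against $X$ thus provide estimating functions for $\beta_0$. Such weights were used by Wang [12] to estimate an entry distribution.

Let $P_n$ be the empirical measure. For a trial value $\beta$, put
$$
\tau_\beta=T-X^\top\beta,\quad \epsilon_\beta=Y-X^\top\beta,\quad R_\beta(s)=1(\tau_\beta<s\le\epsilon_\beta),\quad N_\beta(s)=\Delta1(\epsilon_\beta\le s).
$$
The Nelson–Aalen estimator and the estimated weights are
$$
\hat\Lambda_\beta(s)=\int_{(-\infty,s]}\frac{P_nN_\beta(dv)}{P_nR_\beta(v)},\qquad \hat W_\beta=\exp\{\hat\Lambda_\beta(\tau_\beta)\}.
$$

Fix an integer $k\ge0$. The rows $A_0,A_1,\ldots$ of the table are the half-open dyadic intervals of length $2^{-k}$ that contain an observed $T$, except the leftmost one. Dropping that interval keeps the weights away from the region where the risk set vanishes. The columns $B_0,B_1,\ldots$ are the dyadic cubes of side $2^{-k}$ that contain an observed $X$. Set $1_{ij}=1(T\in A_i,X\in B_j)$ and $\hat m_{ij}=P_n(\hat W_\beta1_{ij})$. Define vectors $U_n(\beta)$ and $\hat\kappa$, indexed by $i,j\ge1$, by
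$$
U_{n,ij}(\beta)=\log\frac{\hat m_{ij}\hat m_{00}}{\hat m_{i0}\hat m_{0j}},\qquad
\hat\kappa_{ij}=\hat W_\beta\left(\frac{1_{ij}}{\hat m_{ij}}-\frac{1_{i0}}{\hat m_{i0}}-\frac{1_{0j}}{\hat m_{0j}}+\frac{1_{00}}{\hat m_{00}}\right). \tag{3}
$$

Let $\hat\beta_n$ be an initial estimator, such as the sieve estimator, and let $\hat V/n$ estimate its covariance. With $\beta=\hat\beta_n$ and $v^{\otimes2}=vv^\top$, compute
$$
\hat\Sigma=P_n\hat\kappa^{\otimes2}+\int\frac{[P_n\{\hat\kappa1(\tau_\beta<s)\}]^{\otimes2}}{P_nR_\beta(s)}\,d\hat\Lambda_\beta(s).
$$
Let $\hat\Gamma$ have $l$th column $n^{1/2}\{U_n(\hat\beta_n)-U_n(\hat\beta_n+n^{-1/2}v_l)\}$, where $v_l$ is the $l$th coordinate vector. The corrected estimator is
$$
\tilde\beta_{n,k}=\hat\beta_n+(\hat V^{-1}+\hat\Gamma^\top\hat\Sigma^{-1}\hat\Gamma)^{-1}\hat\Gamma^\top\hat\Sigma^{-1}U_n(\hat\beta_n). \tag{4}
$$
We leave $\hat\beta_n$ unchanged if the table has fewer than two rows or columns, or if (4) is undefined. The correction requires no optimization and no estimate of $\dot\lambda$. Approaching an efficiency bound through finitely many moment restrictions is an idea of Chamberlain [13]. Refined contingency tables were used for a related purpose by Bickel, Ritov and Wellner [14].

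## 3 Asymptotic Results

We omit the subscript $\beta$ at $\beta_0$, and write $\mathbb G_n=n^{1/2}(P_n-P)$. Define
$$
y(s)=PR(s),\qquad \mu(s)=P\{XR(s)\}/y(s),\qquad M(s)=N(s)-\int_{-\infty}^sR(v)\lambda(v)\,dv,
$$
with $0/0=0$. The Lai–Ying efficient score and information are
$$
l^*=-\int\{X-\mu(s)\}\dot g(s)\,dM(s),\qquad I=P(l^{*\otimes2}).
$$
Let $t_L$ and $t_U$ be the essential infimum and supremum of $T$, and let $\pi(X)={\rm pr}(Y^*>T\mid X)$. We use the following conditions, all imposed at the true law.

(C.1) $X$ is bounded. The density $f$ is positive and continuously differentiable on $\mathbb R$, with $\int\dot f^2/f<\infty$. The matrix $I$ is nonsingular.

(C.2) For some $\delta\in(0,1)$, $\pi(X)\ge1-\delta$ almost surely.

(C.3) For some $q\in(0,1]$ and every $t<t_U$, ${\rm pr}(T<t\le C\mid X)\ge q\,{\rm pr}(T<t\mid X)$ almost surely.

(C.4) In the source population, $T$ is bounded, has no atoms and is independent of $X$. The conditional law of $C$ given $(T,X)$ has no finite atoms.

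(C.5) There are $b>\operatorname{ess\,sup}\tau$ and $c_0>0$ such that $y(s)\ge c_0P(\tau<s)$ for all $s\le b$.

(C.6) The initial estimator satisfies $n^{1/2}(\hat\beta_n-\beta_0)=\mathbb G_n\psi+o_p(1)$. Here $\psi=\int\Omega(s)\{X-\mu(s)\}\,dM(s)$ is a square-integrable martingale integral, $\Omega$ is a deterministic matrix function, and $P(\psi l^{*\top})$ is the identity. Also $\hat V\to V=P\psi^{\otimes2}$ in probability.

The constant $\delta_2$ in Condition (A.3)(b) of [4] can serve as $\delta$. Condition (C.3) holds with $q=1$ if nobody is censored before $t_U$. Condition (C.5) allows the risk set to vanish at its left endpoint. Condition (C.6) is the usual expansion of a weighted rank estimator [1]. Theorems 2 and 3 of [4] state it for the sieve estimator, with $\psi=I^{-1}l^*$ and $V=I^{-1}$. We take it as a hypothesis on the input and use it only for results about (4).

Our lower bounds use the following submodels. A *path*, indexed by $\theta$ near zero, has coefficient $\beta_0+\theta u$, error hazard $(1+\theta h)\lambda$, and covariate law proportional to $(1+\theta w_2)\,dF_X$. Here $u\in\mathbb R^d$, $h\in C_c^\infty(\mathbb R)$, and $w_2$ is bounded. The source law of $(T,C)$ given $X$ stays fixed, so these paths remain in the model even if the entry and censoring mechanisms are completely known.

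Under (C.4), an *extended path* may also replace $dF_T$ by a multiple of $(1+\theta w_1)\,dF_T$, with $w_1$ bounded and the law of $C$ given $(T,X)$ fixed. An estimator $\check\beta_n$ is regular along a family of paths if $n^{1/2}(\check\beta_n-\beta_0)-u$ has the same limit law under $\theta=n^{-1/2}$ on every path. Its asymptotic covariance is that of this limit. Matrix inequalities refer to the positive semidefinite order.

**Theorem 1.** *Suppose that (C.1)–(C.3) hold, and put*
$$
\bar I=P\left[\left\{1+\frac{1-\pi(X)}{q\,\pi(X)}\right\}l^{*\otimes2}\right].
$$
*If an estimator is regular along all paths and has asymptotic covariance $V'$, then*
$$
V'\succeq\bar I^{-1}\succeq\left\{1+\frac{\delta}{q(1-\delta)}\right\}^{-1}I^{-1}. \tag{5}
$$

The entry time may depend on $X$ in this theorem. For $q=1$, the right side of (5) is $(1-\delta)I^{-1}$. The proof bounds the information in the entry time by a multiple of the information in the follow-up, separately at each covariate value.

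We next find what is gained when only independence is known. Let $\mathcal K$ be the space of functions $\kappa(T,X)\in L_2(P)$ with $P(\kappa\mid T)=P(\kappa\mid X)=0$, and put
$$
Q=X\lambda(\tau)+\int_\tau^b\mu(s)\dot\lambda(s)\,ds.
$$

**Theorem 2.** *Suppose that (C.1), (C.4) and (C.5) hold. The efficient information along extended paths is $J=I+D$, where*
$$
u^\top Du=\sup_{\kappa\in\mathcal K}\left[2P(\kappa\,u^\top Q)-P\kappa^2-\int_{-\infty}^b\frac{[P\{\kappa1(\tau<s)\}]^2}{y(s)}\lambda(s)\,ds\right]. \tag{6}
$$
*An estimator regular along these paths has asymptotic covariance at least $J^{-1}$. If, in addition, $T$ has a positive density on $(t_L,t_U)$ and $\dot\lambda>0$ everywhere, then $D$ is positive definite.*

**Remark 1.** Suppose that $\beta_0=0$ and that $(T,C)$ is independent of $X$. Then $\mu=PX$ wherever $y>0$, and $Q=(X-PX)\lambda(T)$ up to a constant. The integral in (6) vanishes because $\tau=T$. Projecting $Q$ onto $\mathcal K$ gives
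$$
I={\rm Var}(X)\int\dot g^2y\lambda\,ds,\qquad D={\rm Var}(X)\,{\rm Var}_P\{\lambda(T)\}. \tag{7}
$$
The gain is thus governed by the spread of the hazard across entrants. It does not shrink when follow-up is shortened.

The next result shows that the correction recovers this additional information.

**Theorem 3.** *Suppose that (C.1) and (C.4)–(C.6) hold. There are matrices $0\preceq D_0\preceq D_1\preceq\cdots$ converging to $D$ such that, for each fixed $k$, $\tilde\beta_{n,k}$ is regular along extended paths and*
$$
n^{1/2}(\tilde\beta_{n,k}-\beta_0)\to N\{0,(V^{-1}+D_k)^{-1}\}
$$
*in distribution. If $V=I^{-1}$, these covariances decrease to $J^{-1}$ as $k\to\infty$.*

Finally, the constant in Theorem 1 cannot be improved for any coefficient vector or nondegenerate covariate design.

**Theorem 4.** *Fix $\delta\in(0,1)$, $q\in(0,1]$, $\eta>0$, a vector $\beta_0$, and a law $F_X$ with bounded support and nonsingular covariance. There is a source population with this coefficient and covariate law that satisfies (C.1)–(C.5) and has*
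$$
J\succeq\left\{1+\frac{\delta}{q(1-\delta)}-\eta\right\}I.
$$
*The densities of $e$, $T$ and $C$ can be taken infinitely differentiable, and that of $e$ strictly log-concave.*

The construction uses a smoothed asymmetric Laplace error and two groups of entrants. One group enters far in the left tail and the other near the mode. For these populations, knowing that entry is independent of $X$ is worth almost as much as knowing its distribution exactly.

## 4 Estimation Without Follow-Up

The factor in Theorem 4 diverges as $q\to0$. We now consider the extreme case in which only $(T,X)$ is recorded. These data say nothing about $\beta_0$ if their law is unrestricted. Under independence they can determine it, although $F_T$, $F_X$ and $f$ are all unknown.

Let $p_{T,X}$ be the density of (2) on an open box $\mathcal O\subset\mathbb R^{d+1}$, and take $\chi\in C_c^\infty(\mathcal O)$. Write $\partial_0=\partial/\partial t$ and $\partial_j=\partial/\partial x_j$. Let $\hat p$ be a kernel estimator of $p_{T,X}$ with a compactly supported Lipschitz kernel of order $d+2$ and bandwidth $n^{-1/(2d+3)}$. In the manner of average derivative estimation [15], define
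$$
\hat\vartheta_j=\int(\partial_0\partial_1\partial_j\chi)\log(\hat p\vee n^{-1})\,dt\,dx,\qquad j=0,\ldots,d.
$$

**Theorem 5.** *Let $T$ and $X$ be bounded and independent in the source population, and let $f$ be positive and continuous.*

*(a) Suppose that the source law of $(T,X)$ has a positive density on $\mathcal O$, and that this density and $S$ have $d+2$ continuous derivatives. Suppose also that the first coordinate $\beta_{01}$ is nonzero and that*
$$
c_\chi=\int\chi(t,x)\ddot\lambda(t-x^\top\beta_0)\,dt\,dx\ne0.
$$
*Then $-(\hat\vartheta_1,\ldots,\hat\vartheta_d)^\top/\hat\vartheta_0$ is root-$n$ consistent for $\beta_0$ and asymptotically normal.*

*(b) If $\lambda$ is affine on an interval containing the support of $\tau$, then every nonzero multiple of $\beta_0$ is compatible with the observed law of $(T,X)$.*

A suitable $\chi$ exists in part (a) unless $\lambda$ is affine on the range of $t-x^\top\beta_0$ over $\mathcal O$. If the hazard is strictly convex, as for normal errors or for $\lambda(s)=\exp(s)$, every nonzero $\chi\ge0$ works.

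## 5 The Designs of Matthews and Nan

The simulations in [4] use $\beta_0=(1,1)^\top$, a covariate uniform on $(-3,3)$ and a Bernoulli covariate. The times $T$ and $C$ are drawn uniformly from $(-6,1)$ and $(1,7)$. Thus (C.4) holds, and (C.3) holds with $q=1$. Condition (C.5) holds with $b=5$, because no residual is censored below $-3$ and $y$ is continuous and positive on $[-3,5]$.

The normal and extreme value densities used there are strictly log-concave, so $\dot\lambda>0$, and (C.1) holds. By Theorems 2 and 3, a sufficiently fine table strictly improves on the Lai–Ying variance for every nonzero linear combination of the coefficients in these two settings. Theorem 1 limits the improvement. The truncation percentages reported in [4] are averages over $X$ and cannot be substituted for $\delta$. The matrix $\bar I$ accounts for the variation in $\pi(X)$.

In their analysis of The 90+ Study there is no censoring, so again $q=1$. The transformed entry time there involves age at death, which is also a covariate. Theorem 1 allows such dependence, but the correction (4) would not be justified.

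## 6 Discussion

When truncation is light at every covariate value and follow-up covers the range of entry times, modeling the entry law can add little to the conditional likelihood. When truncation is heavy or follow-up is short, the qualitative assumption of independent entry can add most of the available information.

The limit in Theorem 1 depends on leaving the covariate law unspecified. If $F_X$ is known, the calculation behind (7) gives $P\{\lambda(T)^2\}$ in place of the variance. Taking $\gamma=1$ in Appendix E then makes the information ratio unbounded, even for $q=1$.

Our results for (4) are asymptotic with $k$ fixed. We have not studied its finite-sample behavior or a data-driven choice of $k$. The correction can be inconsistent if entry depends on the covariates. Expansion (14) below provides a check of that assumption: under the conditions of Theorem 3,
$$
nU_n(\hat\beta_n)^\top(\hat\Sigma+\hat\Gamma\hat V\hat\Gamma^\top)^{-1}U_n(\hat\beta_n)
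$$
is asymptotically chi-square, with degrees of freedom equal to the number of odds ratios.

## Appendix

### A Scores

For a function $\phi(s,x)$ with $P\int\phi^2R\lambda\,ds<\infty$, the counting process martingale satisfies
$$
P\left(\int\phi\,dM\Bigm|T,X\right)=0,\qquad
P\left\{\left(\int\phi\,dM\right)^2\Bigm|T,X\right\}=P\left(\int\phi^2R\lambda\,ds\Bigm|T,X\right). \tag{8}
$$
Let $\mathcal H=L_2(y\lambda\,ds)$. The measure $y\lambda\,ds$ is finite, so $C_c^\infty(\mathbb R)$ is dense in $\mathcal H$. Hardy's inequality, applied to $\lambda(s)=-E\{(\dot f/f)(e)\mid e>s\}$, gives $\int\lambda^2f<\infty$. Since $\dot g=\dot f/f+\lambda$ and $y\lambda\le f/{\rm pr}(Y^*>T)$, we have $\dot g\in\mathcal H$. By (8) and the definition of $\mu$, both $l^*$ and $\psi$ are orthogonal to functions of $(T,X)$ and to every $\int h\,dM$ with $h\in\mathcal H$.

Along a path, the error density is $\{1+\theta h(s)\}\exp(-\theta\int_{-\infty}^sh\lambda)f(s)$. The function $f^{1/2}$ has a square-integrable derivative and $X$ is bounded. The source law is therefore differentiable in quadratic mean, with score
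$$
h(e)-\int_{-\infty}^eh\lambda-u^\top X(\dot f/f)(e)+w_1(T)+w_2(X)
$$
up to centering, where $w_1=0$ unless the path is extended. Conditioning on $Y^*>T$ preserves differentiability and recenters the score. Passing to the observed data also preserves it and replaces the score by its conditional expectation [16, Proposition A.5.5].

Put
$$
\phi(s,x)=h(s)-u^\top x\,\dot g(s),\qquad \Phi(s,x)=\int_{-\infty}^sh\lambda-u^\top x\,\lambda(s),
$$
so that $\partial\Phi/\partial s=\phi\lambda$. The part of the source score involving $e$ is $\phi(e,X)-\Phi(e,X)$. Its mean given $X$ and $e>s$ is $-\Phi(s,X)$. Its observed counterpart is thus $\Delta\phi(\epsilon,X)-\Phi(\epsilon,X)$, and the observed score is
$$
\dot l=\int\phi\,dM-\Phi(\tau,X)+w_1(T)+w_2(X)-\text{constant}. \tag{9}
$$

The convolution theorem [17, Theorem 8.8] implies that a regular estimator with asymptotic covariance $V'$ satisfies $(v^\top V'v)P\dot l^2\ge(v^\top u)^2$ for every path and every $v$. For a positive definite matrix $B$, taking $u=B^{-1}v$ shows that
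$$
\inf_{h,w_1,w_2}P\dot l^2\le u^\top Bu\ \text{ for all }u\quad\Longrightarrow\quad V'\succeq B^{-1}. \tag{10}
$$

### B Proof of Theorem 1

We prove a weighted Poincaré inequality by the usual device of writing a variance in terms of two independent copies. Fix $X=x$, and suppress $x$ in $\phi$, $\Phi$ and $\pi$. Let $G$ be the source law of $\tau$ given $X=x$. Then $\pi=\int S\,dG$, and the enrolled law of $\tau$ is $S\,dG/\pi$.

For $r<r'$, the Cauchy–Schwarz inequality gives
$$
\{\Phi(r')-\Phi(r)\}^2=\left(\int_r^{r'}\phi\,\frac fS\right)^2\le\left\{\frac1{S(r')}-\frac1{S(r)}\right\}\int_r^{r'}\phi^2f.
$$
Consequently,
$$
\begin{aligned}
{\rm Var}_P\{\Phi(\tau)\mid x\}
&=\pi^{-2}\iint_{r<r'}\{\Phi(r')-\Phi(r)\}^2S(r)S(r')\,G(dr)G(dr')\\
&\le\pi^{-2}\int\phi(s)^2f(s)\iint_{r<s<r'}\{S(r)-S(r')\}\,G(dr)G(dr')\,ds\\
&\le\frac{1-\pi}{\pi^2}\int_{s<t_U-x^\top\beta_0}\phi(s)^2f(s)\,G\{(-\infty,s)\}\,ds.
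\end{aligned}
$$
The last step uses $S(r)\le1$ and $\int(1-S)\,dG=1-\pi$. On the last range of integration, (C.3) gives
$$
P\{R(s)\mid x\}\lambda(s)=\frac{f(s)}\pi\,{\rm pr}(T<s+x^\top\beta_0\le C\mid x)\ge\frac{qf(s)}\pi\,G\{(-\infty,s)\}.
$$
Together with (8), this proves
$$
{\rm Var}_P\{\Phi(\tau,X)\mid X\}\le\frac{1-\pi(X)}{q\,\pi(X)}\,P\left\{\left(\int\phi\,dM\right)^2\Bigm|X\right\}.
$$

In (9), take $w_1=0$ and let $w_2$ approach $P\{\Phi(\tau,X)\mid X\}$ in $L_2(P)$. The martingale term is orthogonal to the remaining terms, so
$$
\inf_{w_2}P\dot l^2\le P\left[\left\{1+\frac{1-\pi(X)}{q\,\pi(X)}\right\}\left(\int\phi\,dM\right)^2\right].
$$
Now let $h\to u^\top\mu\dot g$ in $\mathcal H$. Then $\int\phi\,dM\to u^\top l^*$ in $L_2(P)$. By (C.2), the weight in braces is at most $1+\delta/\{q(1-\delta)\}$. The right side therefore tends to $u^\top\bar Iu$, and (10) gives (5). ∎

### C Proof of Theorem 2

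For $h\in\mathcal H$, define $Lh=\int_\tau^bh\lambda\,ds$. By the Cauchy–Schwarz inequality and (C.5),
$$
P(Lh)^2\le\Lambda(b)\int_{-\infty}^bh^2\lambda\,P(\tau<s)\,ds\le\frac{\Lambda(b)}{c_0}\|h\|_{\mathcal H}^2.
$$
Thus $L$ is bounded. By Fubini's theorem, its adjoint is
$$
(L^*\kappa)(s)=1(s\le b)\,P\{\kappa1(\tau<s)\}/y(s).
$$
Writing $h=u^\top\mu\dot g+h_1$ in (9) gives
$$
\dot l=u^\top l^*+\int h_1\,dM+u^\top Q+Lh_1+w_1(T)+w_2(X)-\text{constant}. \tag{11}
$$

Let $\Pi$ be the orthogonal projection onto $\mathcal K$. Among functions of $(T,X)$, the orthogonal complement of $\mathcal K$ is the closure of the bounded additive functions $w_1(T)+w_2(X)$. Hence
$$
\inf_{h,w_1,w_2}P\dot l^2=u^\top Iu+\inf_{h_1\in\mathcal H}\{\|h_1\|_{\mathcal H}^2+\|v+Bh_1\|^2\},
$$
where $v=\Pi(u^\top Q)$ and $B=\Pi L$. Completing squares, the last infimum equals
$$
\langle v,({\rm Id}+BB^*)^{-1}v\rangle=\sup_{\kappa\in\mathcal K}\{2\langle\kappa,v\rangle-\|\kappa\|^2-\|L^*\kappa\|_{\mathcal H}^2\}.
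$$
The extrema occur at $\kappa=({\rm Id}+BB^*)^{-1}v$ and $h_1=-B^*\kappa$. This proves (6), and (10) gives the covariance bound.

For the last assertion, suppose that $u^\top Du=0$, so that $v=0$. The density in (2) with respect to $F_T\otimes F_X$ is bounded above and away from zero. The square-integrable additive functions therefore form a closed space, and $u^\top Q$ is additive almost surely.

Let $\mathcal X$ be the support of $X$, and put $a=\operatorname{ess\,inf}\tau=t_L-\max_{x\in\mathcal X}x^\top\beta_0$. By (C.4) and (C.5), $m=u^\top\mu$ is continuous on $(a,b]$. By continuity, $u^\top Q$ is additive throughout $(t_L,t_U)\times\mathcal X$. Its derivative in $t$,
$$
\{u^\top x-m(t-x^\top\beta_0)\}\,\dot\lambda(t-x^\top\beta_0),
$$
thus does not depend on $x$. This derivative is nonnegative at a maximizer of $u^\top x$ and nonpositive at a minimizer, so it vanishes. Hence $m(t-x^\top\beta_0)=u^\top x$ on $(t_L,t_U)\times\mathcal X$.

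The union of the intervals $(t_L-x^\top\beta_0,\,t_U-x^\top\beta_0)$ over $x\in\mathcal X$ is bounded and has finitely many components. The function $m$ is constant on each, and $u^\top X=m(\tau)$ almost surely. Suppose that $m$ has the same value on all components before one with left endpoint $s>a$. Everyone at risk at $s$ has that value of $u^\top X$, so $m(s)$ equals it too. Continuity carries the value into the next component. By induction, $u^\top X$ is almost surely constant. Then $u^\top Iu=0$, and so $u=0$. ∎

### D Proof of Theorem 3

*The population table.* With probability tending to one, the sample table consists of the dyadic rows and columns of positive probability, less the first row. If this table has fewer than two rows or columns, set $D_k=0$; the claims for that $k$ follow from (C.6) and the regularity argument below.

The quantities in (3) are unchanged by a common rescaling of the weights. We may therefore use
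$$
\hat W_\beta=\exp\{\hat\Lambda_\beta(\tau_\beta)-\hat\Lambda_\beta(b)\},\qquad W=S(b)/S(\tau).
$$
By (2), $m_{ij}=P(W1_{ij})=cF_T(A_i)F_X(B_j)$ for a constant $c>0$. The population log odds ratios are thus zero, and the population version of $\hat\kappa_{ij}$ is
$$
\kappa_{ij}=\frac Wc\left\{\frac{1_{A_i}(T)}{F_T(A_i)}-\frac{1_{A_0}(T)}{F_T(A_0)}\right\}\left\{\frac{1_{B_j}(X)}{F_X(B_j)}-\frac{1_{B_0}(X)}{F_X(B_0)}\right\}. \tag{12}
$$
These functions are linearly independent and belong to $\mathcal K$. Writing $\kappa$ for the vector of them, put
$$
\zeta=\kappa-\int L^*\kappa\,dM,\qquad \Gamma=P(\kappa Q^\top),\qquad \Sigma=P\zeta^{\otimes2}=P\kappa^{\otimes2}+\int(L^*\kappa)^{\otimes2}y\lambda\,ds.
$$
The matrix $\Sigma$ is nonsingular. Define $D_k=\Gamma^\top\Sigma^{-1}\Gamma$.

*Expansion of the weights.* Let $\beta=\beta_0+O_p(n^{-1/2})$ be any random sequence. Because the first row is omitted, there is $a'>a=\operatorname{ess\,inf}\tau$ such that, with probability tending to one, $\tau$ and $\tau_\beta$ lie in $(a',b)$ for every subject in the table. By (C.5), $y$ is bounded away from zero on $[a',b]$. Uniformity below refers to this interval.

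We use one elementary fact. Suppose that processes $Z_n$ are bounded in probability and asymptotically uniformly equicontinuous. Suppose that signed measures $\nu_n$ have total variation $O_p(1)$ and mass $o_p(1)$ uniformly over intervals. Then
$$
\int Z_n\,d\nu_n=o_p(1) \tag{13}
$$
uniformly over intervals of integration. To see this, replace $Z_n$ by a step function on a fixed fine partition. The integral of the step function is $o_p(1)$. The replacement error is at most the largest oscillation of $Z_n$ on a cell times the total variation of $\nu_n$.

The functions $R_\beta(s)$ and $N_\beta(s)$ are indicators of Vapnik–Chervonenkis classes, and hence form Donsker classes [17, Chapter 19]. By (C.4), $\tau$ and $\epsilon$ have continuous distributions. These functions are therefore $L_2(P)$-continuous in $(\beta,s)$ at $\beta_0$, uniformly in $s$.

The model gives $PN_\beta(ds)=\lambda_\beta(s)PR_\beta(s)\,ds$, where, uniformly in $s$,
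$$
\lambda_\beta(s)=\frac{P[R_\beta(s)\lambda\{s+X^\top(\beta-\beta_0)\}]}{PR_\beta(s)}
=\lambda(s)+\dot\lambda(s)\mu(s)^\top(\beta-\beta_0)+o(|\beta-\beta_0|).
$$
Put
$$
Z_n(s)=\mathbb G_n\{N_\beta(s)-N_\beta(a')\}-\int_{a'}^s\mathbb G_nR_\beta(v)\,\lambda_\beta(v)\,dv.
$$
By the Donsker property, $Z_n(s)=\mathbb G_n\{M(s)-M(a')\}+o_p(1)$ uniformly, and $Z_n$ satisfies the hypotheses of (13). The function $1/P_nR_\beta-1/y$ is uniformly $o_p(1)$. Its variation is $O_p(1)$, since each risk function is a difference of two bounded monotone functions. Integration by parts and (13) now give
$$
n^{1/2}\int_{(s,b]}(d\hat\Lambda_\beta-\lambda_\beta\,dv)=\int_{(s,b]}\frac{dZ_n}{P_nR_\beta}=E_n(s)+o_p(1),\qquad E_n(s)=\mathbb G_n\int_{(s,b]}\frac{dM}y,
$$
uniformly in $s$. Another integration by parts shows that $E_n$ is also bounded in probability and asymptotically uniformly equicontinuous.

The expansion of $\lambda_\beta$ gives
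$$
\int_{\tau_\beta}^b\lambda_\beta=\int_\tau^b\lambda+Q^\top(\beta-\beta_0)+o(|\beta-\beta_0|).
$$
Hence, uniformly over subjects in the table,
$$
n^{1/2}(\log\hat W_\beta-\log W)=-Q^\top n^{1/2}(\beta-\beta_0)-E_n(\tau)+o_p(1).
$$

*Expansion of the estimator.* Exponentiate the last display and average over a cell. Apply the law of large numbers to the term in $Q$, and apply (13) to $E_n$ with $\nu_n(ds)=(P_n-P)\{W1_{ij}1(\tau\in ds)\}$. This gives
$$
n^{1/2}(\hat m_{ij}-m_{ij})=\mathbb G_n(W1_{ij})-P(W1_{ij}Q^\top)\,n^{1/2}(\beta-\beta_0)-P\{W1_{ij}E_n(\tau)\}+o_p(1),
$$
where $P$ acts with the function $E_n$ held fixed. By Fubini's theorem, $P\{\kappa E_n(\tau)\}=\mathbb G_n\int L^*\kappa\,dM$. Taking log odds ratios therefore yields
$$
n^{1/2}U_n(\beta)=\mathbb G_n\zeta-\Gamma\,n^{1/2}(\beta-\beta_0)+o_p(1). \tag{14}
$$

Applying (14) at $\hat\beta_n$ and at $\hat\beta_n+n^{-1/2}v_l$ shows that $\hat\Gamma\to\Gamma$ in probability. Since $P_n\hat\kappa=0$, the integrand in $\hat\Sigma$ vanishes outside $[a',b]$ with probability tending to one. On that interval it converges uniformly to a continuous limit, and the increments of $\hat\Lambda_\beta$ converge uniformly to those of $\Lambda$. Also $\hat\kappa\to\kappa$ uniformly over the sample. Thus $\hat\Sigma\to\Sigma$ in probability.

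Substitution in (4) gives
$$
n^{1/2}(\tilde\beta_{n,k}-\beta_0)=(V^{-1}+D_k)^{-1}\,\mathbb G_n(V^{-1}\psi+\Gamma^\top\Sigma^{-1}\zeta)+o_p(1).
$$
By Appendix A, $P(\psi\zeta^\top)=0$, so the limit is normal with the stated covariance. For the score (11), $P(\psi\dot l)=u$ and
$$
P(\zeta\dot l)=\Gamma u+P(\kappa Lh_1)-\int(L^*\kappa)h_1y\lambda\,ds=\Gamma u.
$$
The influence function thus has covariance $u$ with $\dot l$. Le Cam's third lemma gives regularity.

*Refinement of the table.* Let $\mathcal K_k$ be the span of (12). Maximizing a finite-dimensional quadratic shows that $u^\top D_ku$ is the supremum in (6) restricted to $\mathcal K_k$.

Write $L_2^0$ for the square-integrable functions with mean zero. By (2), multiplication by $W$ is a bounded isomorphism from $L_2^0(F_T)\otimes L_2^0(F_X)$ onto $\mathcal K$. Centered dyadic step functions are dense in each factor. They remain dense in $L_2^0(F_T)$ when required to vanish on the omitted row, because its probability tends to zero. The omitted rows are nested, so the spaces $\mathcal K_k$ increase, and their union is dense in $\mathcal K$. The functional in (6) is continuous because $L^*$ is bounded. Hence $D_k$ increases to $D$. ∎

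### E Proof of Theorem 4

*A zero coefficient.* Choose $p,\gamma\in(0,1)$ with $p\gamma<\delta$. For $0<\sigma<1/2$, let
$$
f(s)\propto\exp\{(1-p)s\}\{1+\exp(s/\sigma)\}^{-\sigma}.
$$
This density is smooth and strictly log-concave, and $|\dot f/f|\le1$. Let $\omega_1,\omega_2$ have smooth densities supported on $[0,1]$, and let $\xi_1,\xi_2$ be Bernoulli with means $\gamma$ and $q$. Take these variables, $e$ and $X$ mutually independent, and set
$$
T=\sigma\omega_1-(1-\xi_1)/\sigma,\qquad C=T+\sigma\omega_2+2\xi_2/\sigma.
$$
Then $T\le\sigma$, and $C>2$ whenever $\xi_2=1$. So (C.3) and (C.4) hold, and (C.5) holds with $b=1$ and $c_0=qS(1)$. Since $\dot g>0$, (7) shows that $I$ is nonsingular, and (C.1) holds.

Consider the asymmetric Laplace density $f_*(s)=p(1-p)\exp\{(1-p)s-(s\vee0)\}$. Its survival function has $S_*(0)=1-p$. Its hazard $\lambda_*$ is continuous, increases from $0$ at $-\infty$ to $p$ at zero, and equals $p$ thereafter. We have $2^{-\sigma}\le f/f_*\le2^\sigma$, so $\lambda\to\lambda_*$ uniformly as $\sigma\to0$.

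The enrollment probability tends to $\pi_*=1-p\gamma$, which gives (C.2) for small $\sigma$. Under $P$, the law of $\lambda(T)$ tends to one with mass $(1-\gamma)/\pi_*$ at $0$ and mass $\gamma(1-p)/\pi_*$ at $p$. Therefore
$$
{\rm Var}_P\{\lambda(T)\}\to p^2(1-p)\gamma(1-\gamma)/\pi_*^2.
$$

The function $\dot g=\dot f/f+\lambda$ is uniformly bounded. It tends to $(1-p)/S_*(s)$ for $s<0$ and to zero for $s>0$. For $s<0$, ${\rm pr}(T<s\le C)\to q(1-\gamma)$. Dominated convergence gives
$$
\int\dot g^2y\lambda\,ds\to\frac{q(1-\gamma)(1-p)^2}{\pi_*}\int_{-\infty}^0\frac{f_*}{S_*^2}=\frac{q(1-\gamma)p(1-p)}{\pi_*}.
$$
By (7), $D$ is a scalar multiple of $I$, and the multiplier tends to $p\gamma/\{q(1-p\gamma)\}$. Fix $p$, $\gamma$ and $\sigma$ so that the multiplier exceeds $\delta/\{q(1-\delta)\}-\eta/2$ and the truncation probability is strictly below $\delta$.

*A general coefficient.* Keep these laws of $e,T,C,X$, and use the coefficient $\rho\beta_0$ with $\rho\downarrow0$. Conditions (C.2)–(C.5) continue to hold for small $\rho$, with the same constants. Write $P_0$ for the enrolled law at $\rho=0$. The enrolled density of $(T,X)$ with respect to $F_T\otimes F_X$ converges uniformly. The function $y$ converges pointwise, and $\mu(s)\to P_0X$ wherever the limit of $y$ is positive. By dominated convergence, $I$ tends to its nonsingular value at $\rho=0$, and $Q$ converges boundedly.

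In (6), use the test function
$$
\kappa=u^\top(X-P_0X)\{\lambda(T)-P_0\lambda(T)\}\,S(T)/S(\tau).
$$
It belongs to $\mathcal K$ for every $\rho$, by (2), and is bounded uniformly for small $\rho$. The first two terms in (6) together converge to $u^\top{\rm Var}(X)u\,{\rm Var}_{P_0}\{\lambda(T)\}$. By (C.5), the integrand of the third is at most
$$
c_0^{-1}\|\kappa\|_\infty\,|P\{\kappa1(\tau<s)\}|\,\lambda(s).
$$
This tends to zero pointwise and is dominated by a multiple of $\lambda$, so the third term tends to zero.

These lower bounds are quadratic forms in $u$, so their convergence is uniform on the unit sphere. The required matrix inequality follows for a small $\rho>0$. Finally, divide $Y^*$, $T$ and $C$ by $\rho$. The coefficient becomes $\beta_0$, the conditions are preserved, and $I$ and $J$ are both multiplied by $\rho^2$. ∎

### F Proof of Theorem 5

(a) On $\mathcal O$, (2) shows that $\log p_{T,X}$ is the sum of $-\Lambda(t-x^\top\beta_0)$, a function of $t$ and a function of $x$. Put $\chi_j=\partial_0\partial_1\partial_j\chi$ and $\vartheta_j=\int\chi_j\log p_{T,X}$. Three integrations by parts remove the additive terms and give
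$$
\vartheta_0=-\beta_{01}c_\chi,\qquad \vartheta_j=\beta_{01}\beta_{0j}c_\chi\quad(j\ge1).
$$
Thus $\vartheta_0\ne0$ and $\beta_{0j}=-\vartheta_j/\vartheta_0$.

Let $r_n=n^{-(d+2)/(2d+3)}$, and note that $r_n\log n=o(n^{-1/2})$. On the support of $\chi$, the standard uniform bounds for kernel density estimators are
$$
\|E\hat p-p_{T,X}\|_\infty=O(r_n),\qquad \|\hat p-E\hat p\|_\infty^2=O_p(r_n\log n).
$$
The density $p_{T,X}$ is bounded away from zero there. Expanding the logarithm gives
$$
\hat\vartheta_j-\vartheta_j=\int\frac{\chi_j}{p_{T,X}}(\hat p-E\hat p)+o_p(n^{-1/2})=(P_n-P)\frac{\chi_j}{p_{T,X}}+o_p(n^{-1/2}).
$$
The last step holds because kernel smoothing of the continuous, compactly supported function $\chi_j/p_{T,X}$ converges to it uniformly. The central limit theorem and the delta method complete the proof of (a).

(b) If $\lambda$ has slope $\alpha$ on the stated interval, then $\Lambda(t-x^\top\beta_0)$ equals $-\alpha t\,x^\top\beta_0$ plus an additive function of $(t,x)$. For $c\ne0$, choose an error distribution whose hazard is affine with slope $\alpha/c$ on a compact interval containing the support of $T-cX^\top\beta_0$. A large intercept makes this hazard positive there. With coefficient $c\beta_0$, the nonadditive term is unchanged. The difference between the additive terms is bounded and can be absorbed into $F_T$ and $F_X$ in (2). The observed law is then the same. ∎
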